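# Online Identification of Generic Sigmoid Recurrent Networks with Gaussian Noise from One Sensor in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online identification and prediction for a sigmoid recurrent network whose state is hidden. One scalar output is measured, the process and sensor noises are Gaussian with unknown covariances, and the number of neurons is unknown. We assume a known bound on the size and parameters of the network, and an explicit genericity condition. Under every causal output feedback of bounded average power, and with no excitation condition, an online estimator almost surely recovers the number of neurons, the recurrent and output weights, and the noise covariances, up to relabelling. When the input is an unknown Lipschitz policy plus a bounded exogenous exploration signal, the squared error is $O(\log T/T)$, and the input weights obey a Lai–Wei bound that involves the inputs alone. The prediction regret against the optimal nonlinear filter is $O(\log T)$. The main step is to show that a single predictive density determines the network, except at one value of the latest output. The estimator uses an infinite bank of exact filters and is not computationally efficient.

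## I. INTRODUCTION

The neurons of a recurrent network are rarely measured individually. One usually records a low-dimensional output, often while a controller reacts to that same output. This paper asks whether the network can still be learned from one trajectory. We consider

$$
x_{t+1}=\sigma(Ax_t+Bu_t)+w_{t+1},\qquad y_t=c^\top x_t+\xi_t, \tag{1}
$$

where $x_t\in\mathbb R^n$ is hidden, $u_t\in\mathbb R^m$ is the input, $y_t\in\mathbb R$ is the output, $w_t$ and $\xi_t$ are noises, and $\sigma(z)=1/(1+e^{-z})$ acts entrywise.

Much is known when the state is measured. The guarantees in [2], [3] use independent random excitation. Zhang and Zhang [1] removed this requirement with a projected Newton-type algorithm, and obtained consistency under a condition modelled on that of Lai and Wei [4]. Later work treats adaptive control [5], weakly convex losses [6], and general nonlinear least squares [7]. All these results use measured regressors. Learning from partial observations is posed as an open problem in [1].

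With a hidden state, the obstacle is identifiability. Albertini and Sontag [8] showed that a generic noise-free network is determined by its responses to all inputs. Other recovery results use random inputs and polynomial activations [9], designed excitation [10], or interventions [11]. Likelihood theory for hidden Markov models gives consistency only up to equality of output laws [12]. In closed loop the learner does not choose the inputs, and feedback can destroy identifiability even for linear systems [13].

We resolve the partial-observation problem for generic systems (1) with Gaussian noise, given a bound on their size and parameters. The contributions are as follows.

- We prove that one conditional density of the next output, a function of one real variable, determines $n$, $A$, $c$, the noise covariances and the current value of $Bu_t$. The only exception is a sign ambiguity at one value of $y_t$.
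- We deduce that no causal output feedback of bounded average power prevents consistent estimation of $n$, $A$, $c$ and the covariances. No excitation condition or contraction condition on $A$ is needed.
- For a class of inputs that includes Lipschitz policies with bounded exogenous exploration, we obtain the squared error $O(\log T/T)$ for these parameters and the Lai–Wei bound for $B$.

Reading a network from the complex poles of its activation is Fefferman's idea [14]. Here the noise averages those poles out, and we reach them again by analytic continuation of a Laplace transform. The splitting of this transform over the vertices of a cube resembles Brion's formula [15]. The likelihood argument follows Barron and Cover [16].

## II. PROBLEM FORMULATION

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the total variation norm, $\mathbf 1$ for the vector of ones, and $\varphi_\Sigma$ for the $N(0,\Sigma)$ density. Let $\mathcal K=[0,1]^n$, and let $\mathbb O$ be the set of vectors in $\mathbb Z^n$ with all entries odd. The Hellinger distance is defined by $H^2(p,p')=1-\int\sqrt{pp'}$, so that $\|p-p'\|_1\le2\sqrt2\,H(p,p')$. The constant $C$ may change from line to line.

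Let $Q$ and $r$ be the covariances of $w_t$ and $\xi_t$. Put $\vartheta=(A,c,Q,r)$ and $\theta=(\vartheta,B)$, and call $n$ the width of $\theta$. The true parameter is $\theta^*$.

Let $\mathcal F_{-1}$ be a $\sigma$-algebra independent of the noises, representing the controller's own randomness. Let $\mathcal F_t$ be generated by $\mathcal F_{-1}$ and $y_0,\dots,y_t$, with $\mathcal F_t=\mathcal F_{-1}$ for $t<0$. The regret of a predictor $\hat y_{t+1}$ is

$$
R_T=\sum_{t<T}\big(\mathbb E[y_{t+1}\mid\mathcal F_t]-\hat y_{t+1}\big)^2 .
$$

The objectives are to keep $R_T$ small and to estimate $\theta^*$ from the inputs and outputs.

**Definition 1 (Regular parameter).** The parameter $\theta$, or $\vartheta$, is *regular* if:

1. $A$ is invertible, $Q\succ0$ and $r>0$;
2. the $2^n$ sums $c^\top a$, $a\in\{0,1\}^n$, are distinct, and $|c_1|<\dots<|c_n|$;
3. whenever $\kappa\in\mathbb Z^n\setminus\{0\}$ and $\|QA^\top\kappa\|_\infty\le1$, no entry of $QA^\top\kappa$ is an integer.

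**Assumption 1 (Unknown parameter).** For a known $D$, the parameter $\theta^*$ lies in the set $\Theta$ of regular parameters with width at most $D$ and $\|\theta\|<D$.

**Assumption 2 (Random noise).** The variables $w_t\sim N(0,Q)$ and $\xi_t\sim N(0,r)$, $t\ge0$, are mutually independent, and $x_0=w_0$.

**Assumption 3 (Control input).** The input $u_t$ is $\mathcal F_t$-measurable and $\sum_{t<T}\|u_t\|^2=O(T)$ a.s.

Let $\mathcal T_R$ be the set of times $t\ge2$ such that $|y_l|+\|u_l\|\le R$ for $l=t-2,t-1,t$. The last assumption is used only in Theorem 3.

**Assumption 4 (Input energy).** Almost surely there are finite $R$ and $C$ such that, for all $T\ge2$,

$$
\sum_{t<T}u_tu_t^\top\preceq C\sum_{t<T,\ t\in\mathcal T_R}u_tu_t^\top+C(\log T)I .
$$

**Remark 1.** The ordering in Definition 1 only labels the neurons. Apart from it, the conditions define an open set, and for fixed $Q\succ0$ and $r>0$ they hold for Lebesgue-almost every $(A,c)$. Assumption 4 is not an excitation condition, since $u_t\equiv0$ satisfies it. It says that the input energy is not concentrated near outliers, where the neurons may saturate.

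**Example 1 (Policy with exploration).** Let $u_t=\pi(y_t)+\epsilon_t$, where $\pi$ is an unknown Lipschitz map and $\epsilon_t$ is uniformly bounded and $\mathcal F_{t-3}$-measurable. This includes every bounded exploration signal independent of the noises, however fast it decays. Assumptions 3 and 4 hold, as shown in the Appendix.

## III. MAIN RESULTS

We first derive the exact filter. For regular $\theta$, define

$$
\rho^2=c^\top Qc+r,\quad g=Qc/\rho^2,\quad F=A(I-gc^\top),\quad \Sigma=FQA^\top,\quad v_t=Agy_t+Bu_t .
$$

Then $F$ is invertible and $\Sigma=A(Q-\rho^2gg^\top)A^\top\succ0$. Direct calculation gives $N:=F^{-1}\Sigma F^{-\top}=Q+Qcc^\top Q/r$, and hence

$$
r=\frac{\rho^4}{\rho^2+c^\top Nc},\qquad Q=N-\frac{r}{\rho^4}Ncc^\top N,\qquad A=F\Big(I+\frac{Qcc^\top}{r}\Big). \tag{2}
$$

Thus $\vartheta$ is a smooth function of $(F,\Sigma,c,\rho)$.

Put $s_t=x_t-w_t\in\mathcal K$. Regressing $w_t$ on $c^\top w_t+\xi_t=y_t-c^\top s_t$ gives $s_{t+1}=\sigma(Fs_t+v_t+\tilde w_t)$, where $\tilde w_t\sim N(0,\Sigma)$ is independent of $(s_t,\mathcal F_t)$. Let $\mu_t$ and $\nu_t$ be the laws of $s_t$ given $\mathcal F_{t-1}$ and $\mathcal F_t$, and let $p_t$ be the density of $y_t$ given $\mathcal F_{t-1}$. Then $\mu_0$ is the point mass at $0$, and

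$$
\begin{aligned}
p_t(y)&=\int\varphi_{\rho^2}(y-c^\top s)\,\mu_t(ds),\\
\nu_t(ds)&=\varphi_{\rho^2}(y_t-c^\top s)\,\mu_t(ds)/p_t(y_t),\\
q_{t+1}(z)&=\int\varphi_\Sigma(z-Fs-v_t)\,\nu_t(ds),
\end{aligned} \tag{3}
$$

with $\mu_{t+1}$ the image of $q_{t+1}(z)\,dz$ under $\sigma$. A superscript $\theta$ indicates that (3) is run on the observed data with parameter $\theta$.

Let $\Theta_T$ be the set of points of $\Theta$ whose coordinates are multiples of $2^{-\lceil5\log_2T\rceil}$. Its size is polynomial in $T$. Fix a probability $\varpi$ on the dyadic points of $\Theta$ with $\varpi\ge T^{-C}$ on $\Theta_T$ for $T\ge2$. For example, mix the uniform laws on the nonempty grids of mesh $2^{-l}$ with weights proportional to $2^{-l}$. The *margin* of $\theta$ is its distance to the complement of $\Theta$ among parameters of the same width.

**Algorithm 1 (Online prediction and estimation).** Start with $L_{-1}\equiv1$. At time $t$, update the filters (3) and compute

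$$
L_t(\theta)=L_{t-1}(\theta)\,p_t^\theta(y_t),\qquad \bar L_t=\sum_\theta\varpi(\theta)L_t(\theta),
$$

$$
\bar p_{t+1}=\bar L_t^{-1}\sum_\theta\varpi(\theta)L_t(\theta)\,p^\theta_{t+1},\qquad \hat y_{t+1}=\int y\,\bar p_{t+1}(y)\,dy .
$$

For $t\ge2$, let $\hat\theta_t=(\hat\vartheta_t,\hat B_t)$ have the largest margin among the $\theta\in\Theta_t$ with $tL_t(\theta)\ge\bar L_t$. Use a fixed rule for ties and a fixed default if this set is empty.

**Theorem 1.** *Under Assumptions 1–3, $R_T=O(\log T)$ a.s.*

This is the standard guarantee for a Bayesian mixture. The new results are the next two.

**Theorem 2.** *Under Assumptions 1–3, almost surely $\hat\theta_T$ has the true width for all large $T$, and $\hat\vartheta_T\to\vartheta^*$. If, in addition, $\|u_t\|\le L_0(1+|y_t|)$ for a constant $L_0$ and all $t$, then for every $\delta>0$,*

$$
\|\hat\vartheta_T-\vartheta^*\|^2=O(T^{-1+\delta})\quad a.s.
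$$

**Remark 2.** The controller may be nonlinear and time-varying, may use the current output, and may be designed with knowledge of $\theta^*$ to mislead the learner. It matters that it sees only the noisy output. Under exact state feedback $u_t=Kx_t$, the law of the data would depend on $(A,B)$ only through $A+BK$.

**Theorem 3.** *Under Assumptions 1–4, almost surely,*

$$
T\|\hat\vartheta_T-\vartheta^*\|^2+\sum_{t<T}\|(\hat B_T-B^*)u_t\|^2=O(\log T). \tag{4}
$$

*In particular,*

$$
\|\hat B_T-B^*\|^2=O\left(\frac{\log T}{\lambda_{\min}\{I+\sum_{t<T}u_tu_t^\top\}}\right)\quad a.s.
$$

**Remark 3.** Under these assumptions the whole network is recovered when $\log T=o(\lambda_{\min}\{\sum_{t<T}u_tu_t^\top\})$. This has the form of the Lai–Wei condition [4], but it involves no states, lagged inputs or parameter estimates. In Example 1 with $m=1$, $\pi\not\equiv0$ and $\epsilon_t\equiv0$, the input energy grows linearly. Every parameter then has squared error $O(\log T/T)$ without any exploration.

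## IV. PROOF OF MAIN RESULTS

Lemmas 1–5 are deterministic and describe what one predictive density reveals. Lemma 6 supplies the statistical estimate.

Let $\mathcal E$ be the class of entire functions $G$ on $\mathbb C^n$ that satisfy a bound $|G(z)|\le Ce^{-\delta\|\operatorname{Re}z\|^2}$, $\delta>0$, on each set where $\operatorname{Im}z$ is bounded. It is closed under differentiation, translation and multiplication by $e^{\pm z_j}$. Let $\mathcal H$ be the class of bounded continuous functions on $\{\operatorname{Im}\omega\le0\}$ that are holomorphic in the interior. Define

$$
\mathcal LG(\omega)=\int_{\mathbb R^n}e^{-\omega c^\top\sigma(z)}G(z)\,dz .
$$

**Lemma 1.** *Let $c$ have distinct subset sums and let $G\in\mathcal E$. There are $\chi_a\in\mathcal H$ with*

$$
\mathcal LG(\omega)=\sum_{a\in\{0,1\}^n}e^{-\omega c^\top a}\chi_a(\omega),\qquad \operatorname{Im}\omega\le0, \tag{5}
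$$

*and the following statements hold.*

*(i) If $\mathcal LG\equiv0$, then at every point $\mathrm i\pi k$, $k\in\mathbb O$,*

$$
G=0,\qquad (c^\top\partial)G=0,\qquad 3(c^\top\partial)^2G=\sum_jc_j^2\partial_j^2G. \tag{6}
$$

*(ii) If some $\chi_a\equiv0$, then $\sum_{b\in\{0,1\}^n}(-1)^{\mathbf 1^\top b}G(\mathrm i\pi(k-2b))=0$ for all $k\in\mathbb O$.*

*Proof.* The function $\sigma$ maps the strip $0<\operatorname{Im}z<2\pi$ conformally onto the Riemann sphere slit along $[0,1]$, and sends $\mathrm i\pi$ to $\infty$. If $c_j>0$, let $\Gamma_j^0$ and $\Gamma_j^1$ be the preimages of the upward vertical rays from $0$ and $1$. If $c_j<0$, take the complex conjugates of these curves.

For $\operatorname{Im}\omega\le0$, the factor $e^{-\omega c_j\sigma(z_j)}$ is bounded between $\mathbb R$ and the two curves. Cauchy's theorem therefore replaces $\mathbb R$ by $\Gamma_j^0-\Gamma_j^1$ in each variable. This gives (5) with

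$$
\chi_a(\omega)=(-1)^{\mathbf 1^\top a}\int_{\Gamma_1^{a_1}\times\dots\times\Gamma_n^{a_n}}e^{-\omega c^\top(\sigma(z)-a)}G(z)\,dz .
$$

The exponential has modulus at most one and $G$ is absolutely integrable on these curves. Hence $\chi_a\in\mathcal H$.

Let $S_j$ translate the variable $z_j$ by $2\pi\mathrm i\operatorname{sgn}c_j$. For an index set $J$, let $I(\omega)$ be the integral of $e^{-\omega c^\top\sigma}G$ with $z_j\in\Gamma_j^{a_j}$ for $j\in J$ and $z_j\in\mathbb R$ otherwise. We claim that

$$
I\equiv0\quad\Longrightarrow\quad \mathcal L\Big[\prod_{j\in J}(1-S_j)G\Big]\equiv0. \tag{7}
$$

For $j\in J$, deform the image of $\Gamma_j^{a_j}$ under $\sigma$ so that it runs from $a_j$ to $2\mathrm i\operatorname{sgn}c_j$ and then radially to infinity. In each of these paths, insert a counterclockwise arc of angle $\beta\ge0$ on the circle $|s|=2$ before leaving radially. The resulting integral $I_\beta$ is holomorphic on the half-plane $\operatorname{Re}(\mathrm ie^{\mathrm i\beta}\omega)>0$. By Cauchy's theorem, $I_\beta=I_{\beta'}$ on the overlap when $|\beta-\beta'|<\pi$. So $I\equiv0$ implies $I_\beta\equiv0$ for every $\beta$.

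For $\beta=2\pi l$, each path has gained $l$ loops around the pole $\mathrm i\pi\operatorname{sgn}c_j$. Thus $I_{2\pi l}$ is a polynomial in $l$, and its coefficient of $l^{|J|}$ must vanish. That coefficient is the integral with a loop in each variable $j\in J$. Up to orientation, the loop can be deformed into the difference of $\mathbb R$ and $\mathbb R+2\pi\mathrm i\operatorname{sgn}c_j$. Since $\sigma$ is $2\pi\mathrm i$-periodic, (7) follows.

Now suppose that $\mathcal LG\equiv0$. By Lemma 7 in the Appendix, every $\chi_a$ vanishes. Summing the terms of (5) with $a_j=0$ and applying (7) with $J=\{j\}$ gives $\mathcal L[S_jG]\equiv0$. The same argument for $\overline{G(\bar z)}$ gives $\mathcal L[S_j^{-1}G]\equiv0$. Hence $\mathcal L$ annihilates all translates of $G$ by $2\pi\mathrm i\mathbb Z^n$. Taking differences in each variable, the $n$-fold residue of $e^{-\omega c^\top\sigma}G$ vanishes at each $\mathrm i\pi k$.

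Put $\tau=\sigma-\frac12$. Multiplying by $e^{\omega c^\top\mathbf 1/2}$ and expanding in $\omega$, we see that $(c^\top\tau)^lG$ has zero residue for every $l$. At displacement $\zeta$ from a pole, $\tau=\zeta^{-1}+\zeta/12+\cdots$. In one variable, the residues of $\tau G$, $\tau^2G$ and $\tau^3G$ are therefore $G$, $G'$ and $G''/2+G/4$. Only monomials containing every $\tau(z_j)$ contribute. The cases $l=n,n+1,n+2$ give, in turn,

$$
G=0,\qquad \sum_jc_j\partial_jG=0,\qquad \frac1{12}\sum_jc_j^2\partial_j^2G+\frac14\sum_{j<j'}c_jc_{j'}\partial_j\partial_{j'}G=0,
$$

which is (6). For (ii), use (7) with $J=\{1,\dots,n\}$ and apply (i) to $\prod_j(1-S_j)G$. ∎

We next interpret the values at $\mathrm i\pi\mathbb O$. Fix a regular $\vartheta$ and $v\in\mathbb R^n$. Let $\mathcal A$ be the class of $C^\infty$ functions on $\mathbb R^n$ that vanish outside $\mathcal K$ and are real-analytic in its interior. For $\psi\in\mathcal A$, the substitution $x=\Sigma^{-1}(Fs+v)$ gives

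$$
G_\psi(z):=\int\varphi_\Sigma(z-Fs-v)\psi(s)\,ds=e^{-z^\top\Sigma^{-1}z/2}\int e^{z^\top x}\psi^\sharp(x)\,dx. \tag{8}
$$

Here $\psi^\sharp(x)$ is $\psi(s)$ times a positive analytic function. It vanishes outside the parallelepiped $\Pi=\Sigma^{-1}(F\mathcal K+v)$. Set $\alpha_k=\int e^{\mathrm i\pi k^\top x}\psi^\sharp(x)\,dx$. These numbers are bounded, and

$$
G_\psi(\mathrm i\pi k)=e^{\pi^2k^\top\Sigma^{-1}k/2}\alpha_k, \tag{9}
$$

$$
P\psi(x):=\sum_{\kappa\in\mathbb Z^n}(-1)^{\mathbf 1^\top\kappa}\psi^\sharp(x+\kappa)=\sum_{k\in\mathbb O}\alpha_ke^{-\mathrm i\pi k^\top x}.
$$

Translating $x$ by $\kappa$ translates $s$ by $F^{-1}\Sigma\kappa=QA^\top\kappa$. Condition 3 of Definition 1 therefore has two consequences:

- No vertex of $\Pi$ lies on the boundary of another integer translate of $\Pi$.
- Parallel facets of distinct integer translates are disjoint.

**Lemma 2.** *Let $\psi\in\mathcal A$ be nonzero.*

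*(i) There is no nonempty open cone on which $\alpha_k=O(e^{-\delta\|k\|})$ with $\delta>0$.*

*(ii) If $(b^\top\partial+b_0)G_\psi$ vanishes on $\mathrm i\pi\mathbb O$, then $b=0$ and $b_0=0$.*

*Proof.* Suppose such a cone exists, and take $\zeta\ne0$ in it. The part of the Fourier series of $P\psi$ with $k$ in the cone is analytic. Applying Lemma 8(i) to the other part shows that $(x,-\zeta)\notin WF_A(P\psi)$ for every $x$, where $WF_A$ is the analytic wave front set.

By analyticity in the interior, $\psi^\sharp$ has support $\Pi$. Let $x_0$ be a vertex maximizing $\zeta^\top x$ on $\Pi$. Lemma 8(ii) gives $(x_0,-\zeta)\in WF_A(\psi^\sharp)$. But $P\psi-\psi^\sharp$ is analytic near $x_0$, a contradiction.

For (ii), integration by parts gives $(b^\top\partial+b_0)G_\psi=G_{\psi_1}$, where $\psi_1=(F^{-1}b)^\top\partial\psi+b_0\psi\in\mathcal A$. By (i) and (9), $\psi_1=0$. Taking Fourier transforms yields $b=0$ and $b_0=0$. ∎

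A *configuration* is a tuple $(\vartheta,\nu,v_-,y,v)$, where $\vartheta$ is regular, $\nu$ is a probability on $\mathcal K$, $y\in\mathbb R$ and $v_-,v\in\mathbb R^n$. With $W(z)=1/\sigma'(z)=2+2\cosh z$, it defines the probability densities

$$
\begin{aligned}
q_-(z)&=\int\varphi_\Sigma(z-Fs-v_-)\,\nu(ds),\\
f(\sigma(z))&\propto\varphi_{\rho^2}(y-c^\top\sigma(z))\,q_-(z)\prod_jW(z_j),\\
q&=G_f,\qquad p=\int\varphi_{\rho^2}(\,\cdot-c^\top\sigma(z))\,q(z)\,dz .
\end{aligned} \tag{10}
$$

For $(\vartheta,\nu_{t-1},v_{t-1},y_t,v_t)$, the function $f$ is the density of $\nu_t$, and $p=p_{t+1}$.

The function $f$ is positive and analytic on the open cube. Since $\partial_{s_j}=W(z_j)\partial_{z_j}$ and $q_-\in\mathcal E$, all its derivatives tend to zero at the boundary. Hence $f\in\mathcal A$. Moreover,

$$
\int e^{-\omega y'}p(y')\,dy'=e^{\rho^2\omega^2/2}\mathcal Lq(\omega). \tag{11}
$$

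**Lemma 3.** *Suppose two configurations, possibly of different widths, have the same $y$ and the same $p$. Then they have the same $n$, $c$, $\rho$ and $\Sigma$. Moreover, either $(\vartheta',v',f')=(\vartheta,v,f)$, or $F'=-F$ and $y=c^\top\mathbf 1/2$.*

*Proof.* *Step 1: $\rho$, $n$ and $c$.* On the real axis, $\log\mathcal Lq(\omega)=O(|\omega|)$. So (11) gives $\rho=\rho'$, and the two expansions (5) represent the same function.

No coefficient $\chi_a$ of $q$ vanishes identically. Otherwise, Lemma 1(ii) and (9) would give

$$
|\alpha_k|\le C\sum_{b\in\{0,1\}^n\setminus\{0\}}e^{-2\pi^2b^\top\Sigma^{-1}k}.
$$

This is exponential decay on a cone around $\Sigma\mathbf 1$, contrary to Lemma 2. The same holds for $q'$. By Lemma 7, $c$ and $c'$ have the same set of subset sums, and so $n=n'$.

Subtracting the smallest sum gives $\prod_j(1+e^{\omega|c_j|})=\prod_j(1+e^{\omega|c'_j|})$. Comparing the smallest positive exponents and cancelling factors successively yields $|c_j|=|c_j'|$. The smallest sum is $-\sum_{c_j<0}|c_j|$. It determines the signs, because the subset sums of $(|c_j|)$ are distinct. Thus $c=c'$.

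*Step 2: $\Sigma$.* Now $\mathcal L[q-q']\equiv0$, so $q=q'$ on $\mathrm i\pi\mathbb O$. If $\Sigma\ne\Sigma'$, then, after exchanging the models if necessary, $k^\top(\Sigma^{-1}-\Sigma'^{-1})k\ge\delta\|k\|^2$ on an open cone. By (9), $\alpha_k$ decays exponentially there, contrary to Lemma 2. Hence $\Sigma=\Sigma'$, and the two periodizations $Pf$ and $Pf'$ coincide.

*Step 3: $q$.* Choose a point $x$ on a facet of $\Pi$ that avoids all non-coplanar facets of the integer translates of $\Pi$ and $\Pi'$. It lies on the boundary of no other translate of $\Pi$, and of at most one translate of $\Pi'$.

The equality $Pf=Pf'$ shows that either $f^\sharp$, or $f^\sharp-(-1)^{\mathbf 1^\top\kappa}f'^\sharp(\cdot+\kappa)$ with $x+\kappa\in\partial\Pi'$, is analytic near $x$. All derivatives of this function vanish at $x$, so it is zero near $x$. Positivity excludes the first case and forces $\mathbf 1^\top\kappa$ to be even in the second.

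By analyticity, $f^\sharp=f'^\sharp(\cdot+\kappa)$ on the intersection of the two open parallelepipeds, which is nonempty and convex. Each function is continuous and is positive exactly on its own open parallelepiped. So the parallelepipeds coincide, and the equality holds everywhere. By (8), $q'=e^{\kappa^\top z}q$.

Apply (6) to $G=(1-e^{\kappa^\top z})q$, noting that $e^{\kappa^\top z}=1$ on $\mathrm i\pi\mathbb O$. The second identity and Lemma 2 give $c^\top\kappa=0$. The third then reads

$$
\sum_jc_j^2(2\kappa_j\partial_j+\kappa_j^2)q=0\quad\text{on }\mathrm i\pi\mathbb O .
$$

Lemma 2(ii) gives $\kappa=0$. Hence $q=q'$.

*Step 4: $F$ and $v$.* By Gaussian deconvolution, $Fs+v$ under $f$ and $F's+v'$ under $f'$ have the same law. Thus $U(s)=F'^{-1}(Fs+v-v')$ is a symmetry of the cube, and $f'\circ U=f$. We have $U(\sigma(z))=\sigma(Jz)$ for a signed permutation matrix $J$, and $F=F'J$.

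Put $h(s)=(y-c^\top U(s))^2-(y-c^\top s)^2$. By (10), $\exp\{h(\sigma(z))/(2\rho^2)\}$ is a constant multiple of $q'_-(Jz)/q_-(z)$. It is therefore meromorphic in each variable when the others are fixed and real. A nonconstant $h$ would produce an essential singularity at some $z_j=\mathrm i\pi$. So $h$ is constant, and its value at the centre of the cube is zero.

It follows that $y-c^\top U(s)\equiv\pm(y-c^\top s)$. Since the $|c_j|$ are distinct and nonzero, either $J=I$, or $J=-I$ and $y=c^\top\mathbf 1/2$. Formula (2) completes the proof. ∎

Convergence rates require an infinitesimal version of Lemma 3. A dot denotes the derivative of (10), with $y$ fixed, in a direction $(\dot\vartheta,\dot\nu,\dot v_-,\dot v)$. Here $\dot\nu$ may be any finite signed measure on $\mathcal K$.

**Lemma 4.** *If $\nu$ has support $\mathcal K$ and $\dot p=0$, then $\dot\vartheta=0$, $\dot v=0$ and $\dot f=0$.*

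*Proof.* As with $f$, we have $\dot f\in\mathcal A$. We first show that, for every $\varepsilon>0$,

$$
|\dot f/f|(\sigma(z))\le C_\varepsilon e^{\varepsilon\|z\|}. \tag{12}
$$

The finite-dimensional variations contribute $O(1+\|z\|^2)$. With $\zeta=F^\top\Sigma^{-1}z$, the contribution of $\dot\nu$ to $\dot q_-/q_-$ is at most

$$
C\max_{s\in\mathcal K}e^{\zeta^\top s}\Big/\int e^{\zeta^\top s}\,\nu(ds).
$$

This is $O(e^{\varepsilon\|z\|})$, because $\nu$ charges every neighbourhood of every vertex.

Put $X(s)=F^{-1}(\dot Fs+\dot v)$ and $M=F^{-1}\dot\Sigma F^{-\top}$. The heat equation for $\varphi_\Sigma$ and integration by parts give $\dot q=G_\psi$, where

$$
\psi=\dot f-\operatorname{div}(Xf)+\tfrac12\sum_{j,l}M_{jl}\partial_j\partial_lf\in\mathcal A .
$$

Differentiating (11) gives

$$
\mathcal L\dot q-\omega\int e^{-\omega c^\top\sigma}(\dot c^\top\sigma)\,q\,dz+\rho\dot\rho\,\omega^2\mathcal Lq=0. \tag{13}
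$$

We remove the powers of $\omega$ by integrating by parts, using $\sigma/\sigma'=1+e^z$. Then (13) becomes $\mathcal LG\equiv0$, where

$$
G=\dot q-\sum_j\frac{\dot c_j}{c_j}\partial_j\big[(1+e^{z_j})q\big]+\frac{\rho\dot\rho}{c_1^2}\,\partial_1\big[W(z_1)\,\partial_1(W(z_1)q)\big]\in\mathcal E .
$$

On $\mathrm i\pi\mathbb O$ we have $e^{z_j}=-1$, and $W$ has a double zero. So the last term of $G$ and its gradient vanish there. With $\gamma=\sum_j\dot c_j/c_j$, the first identity in (6) says that $\dot q+\gamma q=0$ on $\mathrm i\pi\mathbb O$. By Lemma 2(i), $\psi+\gamma f=0$, that is,

$$
\tfrac12\sum_{j,l}M_{jl}\frac{\partial_j\partial_lf}{f}-\sum_jX_j\frac{\partial_jf}{f}=\operatorname{div}X-\gamma-\frac{\dot f}{f}. \tag{14}
$$

The function $\log f(\sigma(z))+z^\top\Sigma^{-1}z/2$ has bounded first and second derivatives in $z$. Hence, at $s=\sigma(z)$,

$$
\frac{\partial_jf}{f}=-W(z_j)\big[(\Sigma^{-1}z)_j+O(1)\big],
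$$

$$
\frac{\partial_j\partial_lf}{f}=W(z_j)W(z_l)\big[(\Sigma^{-1}z)_j(\Sigma^{-1}z)_l+O(1+\|z\|)\big].
$$

Take $z=t\zeta$ with $t\to\infty$, where $\zeta$ and $\Sigma^{-1}\zeta$ have no zero entries. The two ratios have exact orders $te^{t|\zeta_j|}$ and $t^2e^{t(|\zeta_j|+|\zeta_l|)}$. By (12), the right side of (14) grows more slowly than every exponential. We now compare leading terms in three stages.

1. Choosing $|\zeta_j|$ strictly largest gives $M_{jj}=0$.
2. Choosing $|\zeta_j|$ and $|\zeta_l|$ strictly larger than the other entries then gives $M_{jl}=0$.
3. Choosing $|\zeta_j|$ strictly largest, with an arbitrary sign pattern for $\zeta$, then shows that $X_j$ vanishes at every vertex.

Since $X$ is affine, we obtain $\dot\Sigma=0$, $\dot F=0$ and $\dot v=0$. Now $\dot f=-\gamma f$ and $\int\dot f=0$, so $\gamma=0$, $\dot f=0$ and $\dot q=0$.

The second identity in (6) reduces to $\sum_j\dot c_j(\partial_j+1)q=0$ on $\mathrm i\pi\mathbb O$. Lemma 2(ii) gives $\dot c=0$. Finally, (13) gives $\dot\rho=0$, and (2) gives $\dot\vartheta=0$. ∎

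For a candidate $\theta$, put $H_t=H(p_t^{\theta},p_t^{\theta^*})$. When the widths agree, let $\Delta$ denote the candidate's value minus the true value, and put

$$
d_t=\|\Delta\vartheta\|+\|\Delta v_t\|+\|\Delta\nu_t\|_1 .
$$

**Lemma 5.** *Let $\Theta^\circ\subset\Theta$ be compact and contain $\theta^*$. There is $\varepsilon_0>0$ such that, for every $R$, the following hold uniformly over $\theta\in\Theta^\circ$, data sequences and $t\in\mathcal T_R$.*

*(i) Fix $\varepsilon>0$. If $|y_t-c^{*\top}\mathbf 1/2|\ge\rho^*/4$, and either the widths differ or $\|\Delta\vartheta\|\ge\varepsilon$, then $H_{t+1}$ is bounded below by a positive constant.*

*(ii) For every $\eta>0$ there is $C_\eta$ such that $\|\Delta\vartheta\|\le\varepsilon_0$ implies*

$$
d_t\le C_\eta H_{t+1}+\eta\,d_{t-1}. \tag{15}
$$

*Proof.* Give measures the weak topology. The configurations $(\vartheta,\nu_{t-1},v_{t-1},y_t,v_t)$ with $t\in\mathcal T_R$ then form a relatively compact set. Since $v_{t-2}$ and $y_{t-1}$ are bounded, (3) bounds the density of $\nu_{t-1}$ below by a fixed positive continuous function on the open cube. So every limit measure has full support.

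Before normalization, $f$ and $p$ are integrals against $\nu$ of $L^1$-valued kernels. These kernels are continuously differentiable in $s$ and in the finite-dimensional variables. In particular, $f$ and $p$ depend continuously on the configuration in $L^1$. Part (i) now follows from compactness and Lemma 3.

For (ii), choose $\varepsilon_0$ so small that $F=-F^*$ is excluded. Suppose the claim fails. Then there are pairs of configurations, indexed by $l\to\infty$, with $d_t>lH_{t+1}+\eta d_{t-1}$. Pass to a convergent subsequence. Since $d_t$ is bounded, the two limits have the same $p$. Lemma 3 gives $d_t\to0$.

Since $d_{t-1}<d_t/\eta$, the differences of the two configurations divided by $d_t$ are bounded. Along a further subsequence they converge to a direction $(\dot\vartheta,\dot\nu,\dot v_-,\dot v)$, weakly in the measure component. By the regularity of the kernels, the difference quotients of $f$ and $p$ converge in $L^1$ to $\dot f$ and $\dot p$. Then $\dot p=0$ and $\|\dot\vartheta\|+\|\dot v\|+\|\dot f\|_1=1$, contrary to Lemma 4. ∎

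From now on, $\Theta^\circ$ is the compact set of parameters whose margin is at least half that of $\theta^*$.

**Lemma 6.** *Under Assumptions 1–3, almost surely $\hat\theta_T\in\Theta^\circ\cap\Theta_T$ for all large $T$, and*

$$
\sum_{t\le T}H^2(p_t^{\hat\theta_T},p_t^{\theta^*})+\sum_{t\le T}H^2(\bar p_t,p_t^{\theta^*})=O(\log T). \tag{16}
$$

*Proof.* Let $\theta_T\in\Theta_T$ be a point of the true width nearest to $\theta^*$. Then $\|\theta_T-\theta^*\|=O(T^{-5})$.

Temporarily replace any input of norm greater than $T$ by zero. The relative entropy of the law of $(x_t,y_t)_{t\le T}$ under $\theta^*$ with respect to its law under $\theta_T$ is a sum of Gaussian terms, and is $O(T^3\cdot T^{-10})$. The event $L_T(\theta_T)<L_T(\theta^*)/2$ has probability at most the total variation norm of the difference of these laws. By Pinsker's inequality, these probabilities are summable. By Assumption 3, the replacement has no effect up to time $T$ when $T$ is large. Hence $L_T(\theta_T)\ge L_T(\theta^*)/2$ eventually, a.s.

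The nonnegative martingale $\bar L_T/L_T(\theta^*)$ is a.s. bounded. So $\theta_T$ eventually passes the test in Algorithm 1, and $\hat\theta_T\in\Theta^\circ\cap\Theta_T$. Since $\varpi(\theta_T)\ge T^{-C}$, both $\bar L_T$ and $L_T(\hat\theta_T)$ are eventually at least $T^{-C}L_T(\theta^*)$.

For any predictable densities $p_t'$, the process

$$
\prod_{t\le T}\Big(\frac{p'_t(y_t)}{p_t^{\theta^*}(y_t)}\Big)^{1/2}\exp\{H^2(p'_t,p_t^{\theta^*})\}
$$

is a supermartingale of mean at most one. Markov's inequality, a union bound and the Borel–Cantelli lemma bound it eventually by $T^C$, simultaneously for $\bar p_t$ and all $p_t^\theta$ with $\theta\in\Theta_T$. Taking logarithms gives (16). ∎

*Proof of Theorem 1.* The bound $\|\theta\|<D$ bounds the second moments of all predictive densities. By the Cauchy–Schwarz inequality, the squared difference of the means of $\bar p_t$ and $p_t^{\theta^*}$ is at most $CH^2(\bar p_t,p_t^{\theta^*})$. Now apply (16). ∎

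*Proof of Theorem 2.* The output is a bounded term plus i.i.d. Gaussian noise, so $\sum_{t<T}y_t^2=O(T)$ a.s. Together with Assumption 3, this shows that $\mathcal T_R$ has lower density at least $3/4$ for some random $R$.

The conditional density of $y_t$ is at most $1/(\sqrt{2\pi}\rho^*)$. By the martingale strong law, the times with $|y_t-c^{*\top}\mathbf 1/2|\ge\rho^*/4$ also have lower density at least $3/4$. So, for large $T$, at least $T/3$ times $t<T$ have both properties.

If $\hat\theta_T$ had the wrong width or $\|\hat\vartheta_T-\vartheta^*\|\ge\varepsilon$ infinitely often, Lemma 5(i) would make the left side of (16) of order $T$ along those times. This proves the first assertion.

For the second, choose $p_0\in(0,1)$ with $\mathbb P(|y_t|\le1\mid\mathcal F_{t-1})\ge p_0$. Fix $\delta\in(0,1/2)$ and put

$$
R=1+2L_0,\qquad \eta=p_0^{1/\delta},\qquad l=\lceil\delta\log T/\log(1/p_0)\rceil .
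$$

Split the times below $T$ into blocks of length $l+2$. Each block has $|y_t|\le1$ throughout with conditional probability at least $p_0^3T^{-\delta}$. By Lemma 9, at least $T^{1-2\delta}$ blocks have this property for large $T$.

The last $l$ times of such a block lie in $\mathcal T_R$, and $d_t$ is bounded on the block. Iterating (15) at $\theta=\hat\theta_T$ and using $\eta^l\le1/T$ gives

$$
\|\Delta\vartheta\|^2\le C\sum_{t\text{ in the block}}H_{t+1}^2+CT^{-2}.
$$

Averaging over these blocks and using (16), we obtain $\|\Delta\vartheta\|^2=O(T^{2\delta-1}\log T)$. Since $\delta$ is arbitrary, the assertion follows. ∎

*Proof of Theorem 3.* We first bound the filter error at all times. Take $\theta\in\Theta^\circ$ of the true width, and put $\beta_t=H^2(\nu_t^\theta,\nu_t^{\theta^*})$.

The laws $N(F^*s+v,\Sigma^*)$, $s\in\mathcal K$, share a common component of mass $1-\gamma_0>0$, where $\gamma_0$ does not depend on $v$. By convexity and data processing, this transition kernel contracts $H^2$ by the factor $\gamma_0$. Changing the transition and observation kernels from $\theta^*$ to $\theta$ costs at most $C(\|\Delta\vartheta\|+\|\Delta v_t\|)$ in Hellinger distance. So the distance $\tilde H_t$ between the two conditional laws of $(s_{t+1},y_{t+1})$ satisfies

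$$
\tilde H_t\le\sqrt{\gamma_0\beta_t}+C(\|\Delta\vartheta\|+\|\Delta v_t\|).
$$

Write $p=p_{t+1}^{\theta^*}$ and $p'=p_{t+1}^\theta$, and regard $\beta_{t+1}$ as a function of $y_{t+1}$. Bayes' rule gives $1-\tilde H_t^2=\int\sqrt{pp'}\,(1-\beta_{t+1})$, and hence $\int\sqrt{pp'}\,\beta_{t+1}\le\tilde H_t^2$. For each $\varepsilon>0$,

$$
p\le(1+\varepsilon)\sqrt{pp'}+C_\varepsilon(\sqrt p-\sqrt{p'})^2 .
$$

Since $\beta_{t+1}\le1$, a small $\varepsilon$ gives a constant $\gamma_1<1$ with

$$
\mathbb E[\beta_{t+1}\mid\mathcal F_t]\le\gamma_1\beta_t+C\big(\|\Delta\vartheta\|^2+\|\Delta v_t\|^2+H_{t+1}^2\big).
$$

Sum this inequality and apply Lemma 9, with $(1+\varepsilon)\gamma_1<1$, simultaneously to all such $\theta$ in $\Theta_T$. Then take $\theta=\hat\theta_T$, and let $V_T$ be the left side of (4). Using (16), the bound $\|\Delta v_t-\Delta B\,u_t\|\le C|y_t|\|\Delta\vartheta\|$, and $\sum_{t<T}y_t^2=O(T)$, we obtain

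$$
\sum_{t<T}d_t^2\le C(V_T+\log T). \tag{17}
$$

Enlarge $R$ in Assumption 4 so that $\mathcal T_R$ has positive lower density. That assumption and the boundedness of $\Delta B$ give

$$
V_T\le C\sum_{t<T,\ t\in\mathcal T_R}d_t^2+C\log T. \tag{18}
$$

By Theorem 2, inequality (15) applies for large $T$. Combining (15)–(18) yields

$$
V_T\le C'_\eta\log T+C\eta^2(V_T+\log T),
$$

where $C$ does not depend on $\eta$. Choosing $\eta$ small proves (4). The bound for $\hat B_T$ follows from (4) and the boundedness of $\Delta B$. ∎

## V. CONCLUSIONS

A generic sigmoid recurrent network with Gaussian noise, of known bounded size and parameters, can be learned from one scalar sensor in closed loop. Its width, recurrent weights, output weights and noise covariances are recovered under every causal output feedback of bounded average power. Under Assumption 4, the input weights are recovered under a Lai–Wei condition on the inputs alone.

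The results are asymptotic, and their constants come from compactness arguments. Algorithm 1 is infinite-dimensional and has not been tested numerically. Finite-dimensional recursions with the same guarantees, explicit dependence on the width, and the general martingale noise allowed in [1] remain to be studied.

## APPENDIX

**Lemma 7.** *Let $b_1<\dots<b_l$ be real and let $\chi_j\in\mathcal H$. If $\sum_je^{-b_j\omega}\chi_j(\omega)=0$ on $\mathbb R$, then every $\chi_j\equiv0$.*

*Proof.* A nonzero $\chi\in\mathcal H$ satisfies $\int_{\mathbb R}(1+\omega^2)^{-1}\log|\chi(\omega)|\,d\omega>-\infty$ [17, Ch. II]. The first nonzero $\chi_j$ would decay exponentially as $\omega\to+\infty$, which violates this bound. ∎

**Lemma 8** ([18, Lemma 8.4.17 and Theorem 8.5.6])**.** *Let $h$ be a tempered distribution on $\mathbb R^n$.*

*(i) If its Fourier transform is supported in a closed cone $\Gamma$, then $WF_A(h)\subset\mathbb R^n\times\Gamma$.*

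*(ii) If $\zeta\ne0$ and $x_0\in\operatorname{supp}h$ maximizes $\zeta^\top x$ on $\operatorname{supp}h$, then $(x_0,\pm\zeta)\in WF_A(h)$.*

**Lemma 9.** *Fix $\varepsilon>0$. For each $T$, consider a family of at most $T^C$ adapted sequences $X_t\in[0,1]$ with one-step conditional means $\bar X_t$. Almost surely, uniformly over the family,*

$$
\sum_{t\le T}X_t\le(1+\varepsilon)\sum_{t\le T}\bar X_t+O(\log T),
$$

*and the same holds with $X_t$ and $\bar X_t$ exchanged.*

*Proof.* For real $\lambda$, the process $\exp\{\lambda\sum X_t-(e^\lambda-1)\sum\bar X_t\}$ is a supermartingale. Take small $\lambda$ of each sign. Then apply Markov's inequality, a union bound and the Borel–Cantelli lemma. ∎

*Proof for Example 1.* Assumption 3 follows from $\|u_t\|\le C(1+|y_t|)$.

The constant function and the components of $\pi$ span a finite-dimensional space of Lipschitz functions. For some $R_0$, the $L^2[-R_0,R_0]$ seminorm is a norm on this space. For a unit vector $\zeta\in\mathbb R^m$, put

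$$
N_t=\int_{-R_0}^{R_0}\big(\zeta^\top\pi(y)+\zeta^\top\epsilon_t\big)^2\,dy .
$$

This variable is bounded and $\mathcal F_{t-3}$-measurable. Equivalence of norms gives $(\zeta^\top u_t)^2\le CN_t(1+y_t^2)$.

For a small $\lambda>0$, the Gaussian tails of $y_t$ and convexity give $\mathbb E[e^{\lambda N_t(1+y_t^2)}\mid\mathcal F_{t-1}]\le e^{CN_t}$. The argument of Lemma 9 then yields

$$
\sum_{t<T}(\zeta^\top u_t)^2\le C\sum_{t<T}N_t+O(\log T).
$$

Choose $R$ so that $|y_t|\le R_0$ implies $|y_t|+\|u_t\|\le R$. The predictive densities are uniformly bounded below on $[-R_0,R_0]$. So the bounded variable $X_t=(\zeta^\top u_t)^2\,\mathbb I\{t\in\mathcal T_R\}$ satisfies $\mathbb E[X_t\mid\mathcal F_{t-3}]\ge N_t/C$ for $t\ge2$. Applying Lemma 9 to each residue class modulo $3$ gives

$$
\sum_{t<T}N_t\le C\sum_{t<T}X_t+O(\log T).
$$

Both estimates hold simultaneously for all $\zeta$ in a $1/T$-net of the unit sphere. The two Gram matrices in Assumption 4 have norm $O(T)$, so passing from the net to the sphere costs $O(1)$. This proves Assumption 4. ∎
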